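\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\def\X{\mathsf{X}}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\E{\mathcal{E}}
\def\ts{\theta_\star}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A restarted Wang-Landau algorithm whose cost\\
does not depend on the free energy barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of Metropolis steps needed to compute the probabilities of
$d$ strata under a target measure. The proposal is symmetric, and the dynamics
can be restarted from the conditional law in one reference stratum. Let $v$ be a
known upper bound on $2d$ plus the largest asymptotic variance of a free energy
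difference for the exactly biased chain. We prove that a restarted variant of the
Wang-Landau algorithm, which also reads the Metropolis ratios, reaches relative
accuracy $\eps$ in $v(d^2+\eps^{-2})$ expected steps, up to logarithmic factors
in $v$. The bound involves no barrier height, no dimension and no spectral gap.
When $v$ is at least a constant times $d^3$, it is optimal in the worst case, up
to these factors, among algorithms which move a single walker with restarts. No
bound uniform in the barriers holds for algorithms which observe the trajectory
but not the ratios.
\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL01} computes the probabilities
$\ts(1),\dots,\ts(d)$ which a target measure $\pi$ gives to the elements of a
partition, called strata. It runs a Metropolis dynamics and penalizes each stratum
when it is visited, so that all the strata end up being equally likely. Its long
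time behavior has been analyzed in~\cite{LLC07,AL10,JR14,FJKLS}. In particular,
Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS} proved almost sure
convergence and a central limit theorem, for a target bounded above and below and
a proposal density bounded below. They left open the mathematical description of
the efficiency of the method.

\subsection{The cost of free energy biasing techniques}

The optimal covariance in the central limit theorem of~\cite{FJKLS} has a
remarkable property. Once it is written for the free energy differences
$\log(\ts(i)/\ts(1))$, it depends only on the \emph{ideal chain}, namely the
Metropolis chain biased with the exact weights $\ts$. This chain is unchanged if
$\pi$ is multiplied by an arbitrary constant on each stratum. The asymptotic error
is therefore insensitive to the free energy barriers.

The time needed to enter the asymptotic regime is not. Each iteration changes one
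logarithmic weight by at most the step-size $\gamma_n$. Starting from equal weights,
the sum of the step-sizes must therefore exceed
$\sum_i\log(\ts(i)/\min_j\ts(j))-d\log2$ before the ratios of the weights can be
correct within a factor~$2$. For a three-state model with a barrier of height $B$
and $\gamma_n$ of order $n^{-\alpha}$, $1/2<\alpha<1$, the first transition takes a
time of order $B^{1/(1-\alpha)}$~\cite{FJKLS2}. Related schemes are studied
in~\cite{FJLS17,FJLS18}.

For other methods, quantitative results rely on more than the ideal chain. The
mean-field Adaptive Biasing Force dynamics converges at a rate which does not
involve the barriers~\cite{LRS08}, but it needs a smooth reaction coordinate and
logarithmic Sobolev inequalities for the conditional measures. Error bounds for
umbrella sampling~\cite{TVWD16,LSW26} assume that each window can be sampled.
Weights can also be learned along a sequence of intermediate chains, provided that
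each of them mixes rapidly~\cite{JSV04,GLR18}. For annealed importance sampling,
mixing assumptions can be replaced by a bound on the action of a prescribed
interpolation~\cite{GTC25}.

\subsection{Objectives and main results}

We ask whether the asymptotic variance of the ideal chain controls the whole cost
of the computation, including the learning of the weights. Let $V$ be $2d$ plus
the largest asymptotic variance of a free energy difference
$\log(\ts(i)/\ts(1))$ for this chain, and let $v\geq V$ be known. Assume that the
proposal is symmetric and that $\pi$ can be sampled conditionally on the first
stratum. We construct a variant of the Wang-Landau algorithm which finds all the
ratios $\ts(i)/\ts(1)$ with relative error $\eps$, with probability at least $7/8$,
in an expected number of steps at most
\begin{equation}\label{eq:intro}
C\,v\,\log d\,\left(d^2\log^2v+\eps^{-2}\right),
\end{equation}
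where $C$ is a universal constant. The weights $\ts(i)$ may be arbitrarily small,
the strata may be disconnected, and the ideal chain may have no spectral gap. If it
does have a gap, the exact sampler in the first stratum can be replaced by a crude
one, at a cost which is polylogarithmic in the density ratio between the two.

We also prove two lower bounds. For $v\geq Cd^3$, any algorithm which moves a
single walker, with restarts, needs of order $v(d^2+\eps^{-2})$ steps on some
instance. Both terms in~\eqref{eq:intro} are thus necessary in this class. Moreover,
no bound uniform in the barriers is possible for an algorithm which, like the usual
Wang-Landau algorithm, sees $\pi$ only through the acceptance or rejection of its
moves. The algorithm has to be modified.

The modification consists in reading the Metropolis ratios of the proposed moves.
This idea is old: it underlies free energy perturbation~\cite{Zwanzig}, transition
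matrix methods~\cite{WS02} and their combination with the Wang-Landau
algorithm~\cite{SDP03}. The difficulty is that a ratio only provides a lower bound
on the weight of a stratum. The walker may enter a stratum through a negligible
part of it and be trapped there, and the resulting bound may be too small by an
arbitrary factor. Our algorithm works in $d$ rounds, and closes a stratum until the
end of the round when it has been penalized too many times. We show that, with high
probability, each round makes one more lower bound accurate until all of them are.
The algorithm never needs to know which one it is.

Several ideas in the proofs come from elsewhere. Settling one unknown per round is
the usual way to obtain strongly polynomial algorithms~\cite{Tardos}. The
alternative between a correct estimate and a discovery is reminiscent of
exploration in reinforcement learning~\cite{KS02}, where lower bounds based on
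resets are also classical~\cite{KS93}. Laws at geometric times are used for local
graph partitioning in~\cite{ACL06}, and the smallness of a Dirichlet form before
equilibrium is exploited in~\cite{LMRRW24}.

\medskip

Section~\ref{sec:algo} presents the algorithm. The upper and lower bounds are stated
in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Description of the algorithm}
\label{sec:algo}

\subsection{Notation and preliminaries}

Let $\X$ be a measurable space with a $\sigma$-finite reference measure $\lambda$,
and let $\pi$ be a positive probability density on $\X$. Only ratios
$\pi(y)/\pi(x)$ are evaluated. Let $\X_1,\dots,\X_d$ be a measurable partition, with
$d\geq2$, and let $I(x)$ be the index of the stratum containing~$x$. We set
\[
\ts(i)=\int_{\X_i}\pi\,d\lambda>0,\qquad Z_i=\frac{\ts(i)}{\ts(1)},\qquad
\pi_i(dx)=\frac{\un_{\X_i}(x)\,\pi(x)}{\ts(i)}\,\lambda(dx).
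\]
The goal is to compute $Z=(Z_1,\dots,Z_d)$, which gives $\ts$ after normalization.

A \emph{weight vector} is an element $z$ of $(0,\infty]^d$ with $z_1=1$. The
stratum $i$ is \emph{closed} when $z_i=\infty$. The unnormalized biased density is
\begin{equation}\label{eq:mz}
m_z(x)=\frac{\pi(x)}{\ts(1)\,z_{I(x)}},\qquad\text{so that}\qquad
m_z\lambda=\sum_{i=1}^d\frac{Z_i}{z_i}\,\pi_i .
\end{equation}
Given a proposal kernel $Q$, the Metropolis kernel $P_z$ draws $y$ from $Q(x,\cdot)$
and moves from $x$ to $y$ with probability $1\wedge m_z(y)/m_z(x)$. It never enters
a closed stratum. We write $m_\star=m_Z$. The ideal chain has kernel $P_Z$ and
invariant law $\pi_\star=d^{-1}\sum_i\pi_i$.

The \emph{score} of a proposal from $x$ to $y$ is the computable quantity
\begin{equation}\label{eq:score}
W_z(x,y)=z_{I(x)}\,\frac{\pi(y)}{\pi(x)}=Z_{I(y)}\,\frac{m_\star(y)}{m_z(x)} .
\end{equation}
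Finally, $\sigma$ is a probability measure on $\X_1$ from which independent draws
are available. A \emph{step} is either one proposal or one restart from $\sigma$.
The letters $C$ and $c$ denote positive universal constants, whose values may change
from line to line.

\subsection{The restarted Wang-Landau algorithm}
\label{sec:def}

The parameters are a mean run length $T\geq2$, a number $M\geq1$ which measures the
quality of $\sigma$ (see A2 below), and $\delta\in(0,1/2]$. Define
\[
\ell=\log\frac{MT}{\delta},\qquad K=e^{6\ell},\qquad
L=\left\lceil\log\frac{4d^2}{\delta}\right\rceil,\qquad \gamma=\frac1{384L},
\]
and let $b$ be the smallest integer such that $(1+\gamma)^b>K$. A \emph{segment}
with weights $z$ consists of $G$ steps of $P_z$, where $G$ is an independent
geometric variable on $\{0,1,\dots\}$ with mean~$T$. A \emph{run} is a restart
followed by a segment.

\paragraph{Calibration.}
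The algorithm keeps \emph{records} $r_2,\dots,r_d$, initially equal to $0$. It
performs $d$ rounds, each of which is as follows.
\begin{enumerate}[\quad(1)]
\item Set $z_1=1$. For $i\geq2$, set $z_i=Tr_i/K$ if $r_i>0$, and $z_i=\infty$ if
$r_i=0$.
\item Repeat the following until $32L$ runs of this round have ended in $\X_1$.
\begin{enumerate}[(a)]
\item Perform a run with weights $z$. Whenever a state $y\notin\X_1$ is proposed
from a state $x$, replace $r_{I(y)}$ by $\max(r_{I(y)},W_z(x,y))$, whether or not
the move is accepted.
\item Let $i$ be the stratum where the run ends. If $i\neq1$, multiply $z_i$ by
$1+\gamma$. If this is the $b$-th update of $z_i$ in this round, set $z_i=\infty$.
\end{enumerate}
\end{enumerate}
The output of the calibration is the vector $z$ at the end of the last round. The
multiplication in~(b) is the Wang-Landau update with constant step-size $\gamma$.
Only the records are carried from one round to the next.

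\paragraph{Production.}
The weights are now frozen, and an integer $n$ is given. Restart, perform
$\lceil\ell\rceil$ consecutive segments, and then count the number $H_i$ of visits
to $\X_i$ during $n$ further steps. This gives the estimate $z_iH_i/H_1$, which is
set to $0$ if it is undefined. The final estimate $\widehat Z_i$ is the median of
$8L+1$ independent repetitions.

\medskip

By~\eqref{eq:mz} and~\eqref{eq:score}, the evolution of the walker and of the ratios
$z_i/Z_i$ and $r_i/Z_i$ involves $\pi$ only through $m_\star$. Their law is thus
unchanged when $\pi$ is multiplied by a constant on each stratum. The work lies in
obtaining bounds which are also uniform in the conditional laws $\pi_i$.

\section{Complexity of the computation of the weights}
\label{sec:results}

\subsection{Assumptions and efficiency of the ideal chain}

We make two assumptions.
\begin{itemize}
\item[\textbf{A1}] The measure $\lambda(dx)Q(x,dy)$ on $\X\times\X$ is symmetric.
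\item[\textbf{A2}] The restart distribution satisfies $\sigma\leq M\pi_1$.
\end{itemize}
Assumption A1 allows local and singular proposals. Exact sampling in the first
stratum corresponds to $M=1$. On a discrete space, one may restart from a fixed
state $x_0\in\X_1$, with $M=1/\pi_1(\{x_0\})$.

For a bounded measurable function $f$, set
\[
\E_z(f)=\frac12\iint\big(f(x)-f(y)\big)^2\,\big(m_z(x)\wedge m_z(y)\big)\,
\lambda(dx)Q(x,dy),\qquad \E_\star=\E_Z .
\]
Thus $\E_\star/d$ is the Dirichlet form of the ideal chain. Let $V$ and $\tau$ be the
smallest constants such that, for all bounded $f$,
\begin{equation}\label{eq:Vtau}
\max_{i}\big(\pi_i(f)-\pi_1(f)\big)^2\leq\frac{V}{2d}\,\E_\star(f),\qquad
\sum_{i=1}^d\pi_i\big((f-\pi_\star(f))^2\big)\leq\tau\,\E_\star(f).
\end{equation}
They are infinite if no such constant exists. The number $\tau$ is the relaxation
time of the ideal chain, and $V$ has the following meaning.

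\begin{prop}\label{prop:V}
Assume A1. Let $(X_k)$ be the stationary ideal chain, and
\[
V_i=\lim_{n\to\infty}\frac{d^2}{n}\,
\PE\Big[\Big(\sum_{k=1}^n\big(\un_{\X_i}-\un_{\X_1}\big)(X_k)\Big)^2\Big]\in[0,\infty].
\]
Then $V=2d+\max_iV_i$, and $2d\leq V\leq4d\tau$.
\end{prop}

The optimal covariance in~\cite[Theorem~3.6]{FJKLS} is $d^2U_\star$, where $U_\star$
is the asymptotic covariance along the ideal chain of the vector with components
$\ts(i)(\un_{\X_i}(x)-\ts(I(x)))$. Whenever that theorem applies, the delta method
therefore shows that $V_i$ is the asymptotic variance of the optimally tuned
Wang-Landau estimate of $\log Z_i$.

The constant $V$ can be much smaller than $\tau$. For instance, suppose that a finite
group preserves $\lambda$, $\pi$, $Q$ and each stratum. Averaging $f$ over the group
preserves every $\pi_i(f)$ and does not increase $\E_\star(f)$. Only invariant
functions then matter for $V$, whereas $\tau$ also accounts for the transitions
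between symmetric phases.

\subsection{Calibration of the weights}

The following result is proved in Section~\ref{sec:proofcal}.

\begin{theo}\label{theo:cal}
Assume A1 and A2. The expected number of steps of the calibration is at most
$Cd^2L\ell\,T$. If
\begin{equation}\label{eq:T}
T\geq5000\,\ell\,\min\big(MV,\;8d\tau\ell\big),
\end{equation}
then, with probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:good}
Z_i/128\leq z_i\leq Z_i\qquad\text{for all } i\in\{1,\dots,d\}.
\end{equation}
\end{theo}

Let us explain the mechanism. Call the stratum $i$ \emph{known} if $i=1$ or
$r_i\geq Z_i/T$. The weights of the known strata stay below their exact values, so
that moves between these strata carry at least as much flux as in the ideal chain.
Suppose that some stratum is not known, and kill each run when it produces a score
which makes a new stratum known. The law of the surviving walker then has a small
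Dirichlet form for the \emph{ideal} chain, whatever happens in the other strata.
By~\eqref{eq:Vtau}, such a walker is very unlikely to end in $\X_1$. The closing rule,
however, forces $32L$ returns to $\X_1$ within a bounded number of runs. A new stratum
must therefore become known.

\subsection{Estimation of the weights}

Our main upper bound is the following (see Section~\ref{sec:proofmain} for the proof).

\begin{theo}\label{theo:main}
Assume A1 and A2. Let $\eps\in(0,1]$, $\delta\in(0,1/2]$, and let $v\geq V$ be finite.
In each of the two cases below, $T$ and $n$ can be chosen as functions of $d$, $M$,
$\eps$, $\delta$ and of the given upper bounds only, in such a way that
\[
\PP\Big(\max_i\big|\widehat Z_i/Z_i-1\big|\leq\eps\Big)\geq1-2\delta .
\]
\begin{enumerate}[(i)]
\item Without any further assumption, the expected total number of steps is at most
\[
C\,Mv\,\log\frac d\delta\,\left(d^2\log^2\frac{Mv}{\delta}+\frac1{\eps^2}\right).
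\]
\item If a finite bound $t\geq\tau$ is also given, it is at most
\[
C\,\log\frac d\delta\,\left(d^3\,t\,\log^3\frac{Mdt}{\delta}+\frac v{\eps^2}\right).
\]
\end{enumerate}
\end{theo}

In case (ii) one may always take $v=4dt$. In the three-state model of~\cite{FJKLS2},
$M=1$ and the ideal chain is a fixed random walk, so that the cost stays bounded as
the barrier tends to infinity.

As a second illustration, consider the perfect and near-perfect matchings associated
with a $k\times k$ matrix with positive entries. They fall into $k^2+1$ strata
according to the positions of the holes~\cite{JSV04}, and the ideal chain satisfies
$\tau=O(k^4)$~\cite{BSVV08}. Restarting from a perfect matching of maximal weight,
we may take $M=k!$. Case (ii) then computes the ratios of the permanents of the
minors to the permanent in a number of steps polynomial in $k$ and $1/\eps$, whatever
the entries. A bound of this kind was known through matrix scaling~\cite{LSW00}
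followed by annealing~\cite{JSV04}. Here neither is needed.

\subsection{Lower bounds}

A \emph{single-walker algorithm} holds one current state. At each step, it either
restarts from $\sigma$, or draws a proposal from $Q$ and decides by an arbitrary
randomized rule whether to move there. It observes the states, their strata and the
ratios of $\pi$, and it remembers all its observations. It has no other information
on $\lambda$ and $Q$, and it cannot place the walker back at an earlier state. One may
think of $\lambda(x)$ as an unknown number of microscopic configurations. This class
contains the Wang-Landau algorithm with any step-sizes, its transition matrix
variants, and the algorithm of Section~\ref{sec:def}.

\begin{theo}\label{theo:lower}
There are universal constants $C,c>0$ with the following property. Let $d\geq2$,
$v\geq Cd^3$ and $\eps\in(0,1/4]$. Consider the instances with a finite state space
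and $d$ strata which satisfy A1, $\sigma=\pi_1$ and $V\leq v$. Suppose that a
single-walker algorithm achieves $\max_i|\widehat Z_i/Z_i-1|\leq\eps$ with probability
at least $7/8$ on each of them. Then, on at least one of them, its expected number of
steps is at least
\[
c\,v\,\big(d^2+\eps^{-2}\big).
\]
\end{theo}

This matches Theorem~\ref{theo:main}(i), with $M=1$ and $\delta=1/16$, up to a factor
$C\log d\,\log^2v$. We do not know whether the term $d^2v$ remains necessary when the
walker may be duplicated or sent back to a stored state.

A \emph{histogram algorithm} is a single-walker algorithm which does not observe the
ratios of $\pi$. For each proposal it chooses a weight vector, and it only learns
whether the corresponding Metropolis test accepts the move.

\begin{prop}\label{prop:hist}
Let $\X=\{1,\dots,d\}$, with $I(i)=i$, counting reference measure and $Q(i,j)=1/d$.
Then $\sigma=\pi_1$, $\tau=1$ and $V=4d$, whatever $\pi$. Let $B\geq1$ be an integer.
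Suppose that a histogram algorithm makes at most $n$ steps and finds all the $Z_i$
within a factor $2$, with probability at least $1/2$, whenever
$8^{-B}\leq Z_i\leq1$ for all $i$. Then $n\geq(d-1)\log_2(B+1)-1$.
\end{prop}

These two results are proved in Sections~\ref{sec:prooflower} and~\ref{sec:proofhist}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:V}}

We use a standard fact, see~\cite{KV86}, whose short proof we recall.

\begin{lemma}\label{lem:spectral}
Let $(X_k)$ be a stationary reversible chain with kernel $P$ and law $\nu$, and let $F$
be bounded with $\nu(F)=0$. Let $\Gamma\in[0,\infty]$ be the smallest constant such
that $\nu(Ff)^2\leq\Gamma\,\nu(f(f-Pf))$ for all bounded $f$. Then
$n^{-1}\PE[(\sum_{k=1}^nF(X_k))^2]$ is at most $2\Gamma$ for every $n$, and converges
to $2\Gamma-\nu(F^2)$.
\end{lemma}

\begin{proof}
Let $e_F$ be the spectral measure of $F$ for $P$, on $[-1,1]$. By the spectral theorem,
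$\Gamma=\int(1-u)^{-1}e_F(du)$, and the quantity under study is $\int c_n\,de_F$ with
$c_n(u)=1+2\sum_{k=1}^{n-1}(1-k/n)u^k$. On $[0,1]$, $c_n(u)$ increases to
$2/(1-u)-1$. On $[-1,0)$ it has the same limit, and $0\leq c_n(u)\leq1\leq2/(1-u)$.
Both claims follow.
\end{proof}

For $i\neq1$, apply the lemma to the ideal chain and $F=d(\un_{\X_i}-\un_{\X_1})$.
Then $\pi_\star(Ff)=\pi_i(f)-\pi_1(f)$ and $\pi_\star(F^2)=2d$, and the Dirichlet form
is $\E_\star/d$. The corresponding constants $\Gamma_i$ thus satisfy
$V=2\max_i\Gamma_i$ and $V_i=2\Gamma_i-2d$. This gives $V=2d+\max_iV_i\geq2d$. Finally,
\[
\big(\pi_i(f)-\pi_1(f)\big)^2\leq2\sum_j\big(\pi_j(f)-\pi_\star(f)\big)^2
\leq2\tau\,\E_\star(f),
\]
so that $V\leq4d\tau$. In particular $\tau\geq1/2$.

\subsection{Proof of Theorem~\ref{theo:cal}}
\label{sec:proofcal}

Since $\ell\geq1$ and $\gamma/2\leq\log(1+\gamma)\leq\gamma$, we have
$32L\leq b\leq5000L\ell$. No run ends in a closed stratum. Each round therefore
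contains at most
\begin{equation}\label{eq:N}
N=db\leq5000\,dL\ell
\end{equation}
runs. The expected number of steps is at most $dN(T+1)$, which proves the first
assertion.

From now on we assume~\eqref{eq:T}, and we set $\varrho=\min(MV/d,\,8\tau\ell)$. By
Proposition~\ref{prop:V}, \eqref{eq:T} and~\eqref{eq:N},
\begin{equation}\label{eq:param}
\varrho\geq1,\qquad T\geq5000\,d\ell\varrho,\qquad N\varrho/T\leq L .
\end{equation}

\subsubsection{Upper bound on the records}

\begin{lemma}\label{lem:records}
With probability at least $1-\delta/2$, it holds $Tr_j/K\leq Z_j/2$ for all $j\geq2$
throughout the calibration.
\end{lemma}

\begin{proof}
Condition on the past at the beginning of a run, whose weights are $z$. The measure
$m_z\lambda$ is invariant for $P_z$, and $\sigma\leq M\pi_1\leq Mm_z\lambda$ because
$z_1=Z_1=1$. Hence $\sigma P_z^k\leq Mm_z\lambda$ for all $k$. If $X$ has law
$\sigma P_z^k$ and $Y$ is proposed from $X$, then by~\eqref{eq:score} and A1,
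\[
\PE\big[W_z(X,Y)\un_{\X_j}(Y)\big]
\leq MZ_j\iint m_\star(y)\un_{\X_j}(y)\,\lambda(dx)Q(x,dy)=MZ_j .
\]
The length of the segment is independent of the chain and has mean $T$, and there are
at most $dN$ runs. Bounding the maximum of the scores by their sum, the final record
satisfies $\PE[r_j]\leq dNTMZ_j$. By Markov's inequality and a union bound, the
conclusion fails with probability at most $2d^2NMT^2/K$.

By~\eqref{eq:param}, $4d^2\leq T^2$ and $L\leq\log(4ed^2/\delta)\leq2\ell\leq T$, so that
$N\leq LT\leq T^2$. Thus $4d^2NMT^2/\delta\leq MT^6/\delta\leq K$, as required.
\end{proof}

\subsubsection{Analysis of one run}

Let $S$ be a subset of $\{1,\dots,d\}$ containing $1$, and
$\X_S=\bigcup_{i\in S}\X_i$. In a run with weights $z$, a proposal from $x$ to $y$ is
called a \emph{discovery} if
\[
x\in\X_S,\qquad y\notin\X_S,\qquad m_\star(y)\geq m_z(x)/T .
\]
By~\eqref{eq:score}, the last condition means that the score is at least $Z_{I(y)}/T$.
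The next lemma is the heart of the proof. It assumes nothing on the weights
outside~$S$.

\begin{lemma}\label{lem:run}
Assume that $z_i\leq Z_i$ for all $i\in S$. Set
\[
a_i=\frac{z_i}{Z_i}\,\PP\big(\text{the run makes no discovery and ends in }\X_i\big)
\quad\text{for } i\in S,
\]
and $a_i=0$ for $i\notin S$. Then $(\sqrt{a_i}-\sqrt{a_1})^2\leq\varrho/T$ for all
$i\in\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
\emph{The killed run.} Let $\mu=m_z\lambda$, which is a finite measure, and
$J(dx,dy)=\mu(dx)P_z(x,dy)$. Both marginals of $J$ are equal to $\mu$. Write
$P_z=P'+P''$, where $P''$ collects the steps whose proposal is a discovery, accepted or
not, and write $J=J'+J''$ accordingly. The law of the endpoint, restricted to the event
that no discovery occurs, is
\[
\rho=\frac1{T+1}\sum_{k\geq0}\Big(\frac T{T+1}\Big)^k\sigma(P')^k .
\]
It satisfies
\begin{equation}\label{eq:resolvent}
T(\rho-\rho P')=\sigma-\rho .
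\end{equation}
Since $\sigma(P')^k\leq\sigma P_z^k\leq M\mu$, we have $\rho=f\mu$ for a function $f$ with
values in $[0,M]$. By~\eqref{eq:mz}, $\pi_i(f)=a_i$ for $i\in S$.

\emph{An energy estimate.} Let $\Phi$ be a convex $C^1$ function on $[0,\infty)$ with
$\Phi(0)=\Phi'(0)=0$. Let $g$ be a function with $g(0)=0$ such that, for all $u,w\geq0$,
\begin{equation}\label{eq:bregman}
D(u,w):=\Phi(u)-\Phi(w)-\Phi'(w)(u-w)\geq\big(g(u)-g(w)\big)^2 .
\end{equation}
Set $h=g(f)$, $\psi=\Phi'(f)$ and $\Psi=f\psi-\Phi(f)$. Then $\Psi=D(0,f)\geq0$ and
$\Phi(f)=D(f,0)\geq h^2$. As the two marginals of $J$ agree,
$\rho(\psi)=\iint[\Phi(f(x))+\Psi(y)]\,dJ$. Subtracting
$\rho P'(\psi)=\iint f(x)\psi(y)\,dJ'$ gives
\[
(\rho-\rho P')(\psi)=\iint D\big(f(x),f(y)\big)\,dJ'
+\iint\big[\Phi(f(x))+\Psi(y)\big]\,dJ''.
\]
Moreover $\rho(\psi)\geq\mu(h^2)$. Testing~\eqref{eq:resolvent} against $\psi$, we obtain
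\begin{equation}\label{eq:energy}
\iint\big(h(x)-h(y)\big)^2dJ'+\iint h(x)^2\,dJ''+\frac{\mu(h^2)}T
\leq\frac{\sigma(\psi)}T .
\end{equation}

\emph{Comparison with the ideal chain.} Let $h_S=h\un_{\X_S}$, and let
$c(dx,dy)=(m_\star(x)\wedge m_\star(y))\lambda(dx)Q(x,dy)$. By symmetry,
\[
\E_\star(h_S)=\frac12\iint_{\X_S\times\X_S}\big(h(x)-h(y)\big)^2\,dc
+\iint_{\X_S\times\X_S^c}h(x)^2\,dc .
\]
On $\X_S$ we have $m_\star\leq m_z$. A proposal inside $\X_S$ is not a discovery, so
$c\leq J'$ on $\X_S\times\X_S$, and the first integral is bounded by the first term
of~\eqref{eq:energy}. We split the second integral in two. On the pairs which are
discoveries, we use $m_\star(x)\wedge m_\star(y)\leq m_z(x)$, and their contribution is
at most $\iint h(x)^2dJ''$. On the other pairs,
$m_\star(x)\wedge m_\star(y)<m_z(x)/T$, and their contribution is at most $\mu(h^2)/T$.
Therefore
\begin{equation}\label{eq:ideal}
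\E_\star(h_S)\leq\frac{\sigma(\Phi'(f))}{T}.
\end{equation}

\emph{Bound in terms of $V$.} Suppose $V<\infty$, and take $\Phi(u)=u^2$ and $g(u)=u$.
Then $\pi_i(h_S)=a_i$ for every $i$, and $\sigma(\Phi'(f))\leq2Ma_1$ by A2.
By~\eqref{eq:Vtau} and~\eqref{eq:ideal},
\[
(a_i-a_1)^2\leq\frac{MV}{dT}\,a_1\leq\frac{MV}{dT}\,\big(\sqrt{a_i}+\sqrt{a_1}\big)^2 .
\]
Hence $(\sqrt{a_i}-\sqrt{a_1})^2\leq MV/(dT)$.

\emph{Bound in terms of $\tau$.} Suppose $\tau<\infty$. With $\eta=1/T$, take
\[
\Phi(u)=(u+\eta)\log(1+u/\eta)-u,\qquad g(u)=\sqrt{u+\eta}-\sqrt\eta .
\]
Condition~\eqref{eq:bregman} is the elementary inequality
$p\log(p/q)-p+q\geq(\sqrt p-\sqrt q)^2$, with $p=u+\eta$ and $q=w+\eta$. We have
$\Phi'(f)\leq\log(1+MT)\leq\ell$. Let $\|\cdot\|_i$ be the norm of $L^2(\pi_i)$, and
$\bar h=\pi_\star(h_S)\geq0$. For $i\neq1$, by~\eqref{eq:Vtau} and~\eqref{eq:ideal},
\[
\big|\|h_S\|_i-\|h_S\|_1\big|\leq\|h_S-\bar h\|_i+\|h_S-\bar h\|_1
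\leq\sqrt{2\tau\ell/T}.
\]
Since $\sqrt u-\sqrt\eta\leq g(u)\leq\sqrt u$, the norm $\|h_S\|_i$ lies in
$[\sqrt{a_i}-\sqrt\eta,\sqrt{a_i}]$ for every $i$. As $2\tau\ell\geq1$, we conclude that
$|\sqrt{a_i}-\sqrt{a_1}|\leq\sqrt{2\tau\ell/T}+\sqrt{1/T}\leq\sqrt{8\tau\ell/T}$.
\end{proof}

\subsubsection{Analysis of one round}

At the beginning of a round, let $S=\{1\}\cup\{i\geq2:r_i\geq Z_i/T\}$ be the set of known
strata, and $\zeta_i=Tr_i/K$. Throughout the round, discoveries refer to this set $S$.

\begin{lemma}\label{lem:round}
Condition on the past at the beginning of a round, and assume that $\zeta_i\leq Z_i/2$
for all $i\geq2$. With probability at least $1-2de^{-L}$, the following holds. If
$S\neq\{1,\dots,d\}$, the round contains a discovery. If $S=\{1,\dots,d\}$, the weights
at the end of the round satisfy~\eqref{eq:good}.
\end{lemma}

\begin{proof}
For $k\leq N$, call the $k$-th run \emph{regular} if it takes place, if no earlier run of
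the round made a discovery, and if its weights satisfy $z_i\leq Z_i$ for all $i\in S$.
This is determined before the run starts. Let $Y_{k,i}=z_i/Z_i$ if $i\in S$ and the
$k$-th run is regular, makes no discovery and ends in $\X_i$. Let $Y_{k,i}=0$ otherwise.
Then $Y_{k,i}\in[0,1]$. Let $a_{k,i}$ be its conditional expectation given the previous
runs, and set
\[
U_i=\sum_{k=1}^NY_{k,i},\qquad A_i=\sum_{k=1}^Na_{k,i}.
\]
Lemma~\ref{lem:run} applies to the regular runs, and $a_{k,i}=0$ for the others. The
triangle inequality in $\mathbb{R}^N$ and~\eqref{eq:param} give
\begin{equation}\label{eq:A}
\big|\sqrt{A_i}-\sqrt{A_1}\big|\leq\sqrt{N\varrho/T}\leq\sqrt L
\qquad\text{for all } i\in\{1,\dots,d\}.
\end{equation}
For $y\in[0,1]$ we have $e^y\leq1+2y$ and $e^{-y}\leq1-y/2$. By successive conditioning,
$\PE[e^{U_i-2A_i}]\leq1$ and $\PE[e^{A_i/2-U_i}]\leq1$. Hence, with probability at least
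$1-2de^{-L}$,
\begin{equation}\label{eq:UA}
U_i\leq2A_i+L\quad\text{and}\quad A_i\leq2(U_i+L)\qquad\text{for all } i .
\end{equation}
Assume that~\eqref{eq:UA} holds and that the round contains no discovery. It suffices to
prove that $S=\{1,\dots,d\}$ and that~\eqref{eq:good} holds.

We first show that all the runs are regular. By the stopping rule, $U_1\leq32L$.
Then~\eqref{eq:A} and~\eqref{eq:UA} give successively $A_1\leq66L$, $A_i\leq84L$ and
$U_i\leq169L$. The first run is regular. Suppose that the first $k$ runs are regular,
and let $j$ be the number of those which end in $\X_i$, for some $i\in S\setminus\{1\}$.
Each update adds $\gamma z_i$ to $z_i$, so that
\begin{equation}\label{eq:zsum}
\frac{\zeta_i(1+\gamma)^j}{Z_i}=\frac{\zeta_i}{Z_i}+\gamma\sum_{k'\leq k}Y_{k',i}
\leq\frac12+\frac{169}{384}<1 .
\end{equation}
Since $\zeta_i\geq Z_i/K$, this forces $j<b$. The stratum $i$ is thus still open, and
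$z_i\leq Z_i$. The next run, if any, is regular.

It follows that $U_1=32L$. By~\eqref{eq:UA} and~\eqref{eq:A}, $A_1\geq15L$ and
$A_i\geq(\sqrt{15}-1)^2L\geq8L$ for all $i$. But $A_i=0$ for $i\notin S$. Hence
$S=\{1,\dots,d\}$. Finally $U_i\geq A_i/2-L\geq3L$, and~\eqref{eq:zsum} shows that the
final weights satisfy $z_i/Z_i\geq3L\gamma=1/128$ and $z_i\leq Z_i$.
\end{proof}

\subsubsection{Conclusion}

Outside an event of probability at most $\delta/2+2d^2e^{-L}\leq\delta$, the conclusion of
Lemma~\ref{lem:records} holds, and that of Lemma~\ref{lem:round} holds in each of the $d$
rounds. The records never decrease, and a discovery in $\X_j$ makes $r_j\geq Z_j/T$. The
set $S$, initially equal to $\{1\}$, therefore gains an element in every round until it
is complete. It is complete at the beginning of round $d$, and~\eqref{eq:good} holds at
the end of that round.

\subsection{Proof of Theorem~\ref{theo:main}}
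\label{sec:proofmain}

For a large enough universal constant $C_0$, take $T=C_0Mv\log(Mv/\delta)$ in case (i)
and $T=C_0dt\log^2(Mdt/\delta)$ in case (ii). Then~\eqref{eq:T} holds, and $\ell$ is at
most $C\log(Mv/\delta)$ and $C\log(Mdt/\delta)$ respectively. We condition on an output
$z$ of the calibration which satisfies~\eqref{eq:good}. Let $\mu=m_z\lambda$,
$|\mu|=\mu(\X)$ and $\nu=\mu/|\mu|$. Then
\[
m_\star\leq m_z\leq128\,m_\star,\qquad|\mu|\leq128d,\qquad\E_\star\leq\E_z ,
\]
and the Dirichlet form of $P_z$ in $L^2(\nu)$ is $\E_z/|\mu|$.

\emph{The stationary chain.} Let $F_i=\un_{\X_i}/\nu(\X_i)-1$. Since $\nu$ is a mixture of
the $\pi_j$, \eqref{eq:Vtau} gives
\[
\nu(F_if)^2=\big(\pi_i(f)-\nu(f)\big)^2\leq\frac{2V}{d}\,\E_\star(f)
\leq256\,V\,\frac{\E_z(f)}{|\mu|}.
\]
By Lemma~\ref{lem:spectral}, the average $\overline F_i$ of $F_i$ over $n$ stationary
steps satisfies $\PE[\overline F_i^2]\leq512V/n$. Moreover
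\[
\frac{z_iH_i}{Z_iH_1}=\frac{1+\overline F_i}{1+\overline F_1},
\]
which lies in $[1-\eps,1+\eps]$ when $|\overline F_i|$ and $|\overline F_1|$ are at most
$\eps/3$. Starting from $\nu$, the relative error on $Z_i$ therefore exceeds $\eps$ with
probability at most $10^4V/(n\eps^2)$.

\emph{The initial segments.} Let $u$ be the density, with respect to $\nu$, of the law of
the walker after the $\lceil\ell\rceil$ segments. We claim that $\nu(u^2)\leq8M'$, with
$M'=M$ in case (i) and $M'=1$ in case (ii).

Apply Lemma~\ref{lem:run} with $S=\{1,\dots,d\}$, so that there are no discoveries and
$f\mu$ is the law after the first segment. From $1=\sum_i\mu(\X_i)a_i$ we get
$\min_ia_i\leq1/|\mu|$. Also $\varrho/T\leq1/|\mu|$ by~\eqref{eq:param}. The lemma thus
gives $a_1\leq4/|\mu|$. By~\eqref{eq:energy} with $\Phi(u)=u^2$, we have
$\mu(f^2)\leq2Ma_1$. The density $|\mu|f$ therefore has squared norm
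$|\mu|\,\mu(f^2)\leq8M$ in $L^2(\nu)$, and further steps do not increase this norm. This
proves the claim in case (i).

In case (ii), the relaxation time of $P_z$ is at most $128\tau\leq T$. A segment acts on
densities by the operator $(\mathrm{Id}+T(\mathrm{Id}-P_z))^{-1}$, whose norm on the
centered functions of $L^2(\nu)$ is then at most $1/2$. The density of $\sigma$ has
squared norm at most $M|\mu|\leq e^\ell$. Hence $\nu(u^2)\leq1+e^\ell4^{-\ell}\leq2$.

\emph{Conclusion.} By the Cauchy-Schwarz inequality, one repetition gives a relative error
on $Z_i$ larger than $\eps$ with probability at most
$(8M'\cdot10^4V/(n\eps^2))^{1/2}$. This is at most $1/4$ for
$n=\lceil2\cdot10^6M'v/\eps^2\rceil$. By Hoeffding's inequality, the median of $8L+1$
repetitions fails with probability at most $e^{-L}\leq\delta/d$. A union bound over $i$
and Theorem~\ref{theo:cal} give the success probability $1-2\delta$. The expected total
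number of steps is at most $CL(d^2\ell T+n)$, which yields the two announced bounds.

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{sec:prooflower}

Suppose that the expected number of steps is at most $n/8$ on all the instances, for some
integer $n\geq1$. Stopping the algorithm after $n$ steps leaves a success probability of
at least $3/4$. We show that $n\geq cv/\eps^2$ for all $d$, and that $n\geq cd^2v$ for
$d\geq2000$. This is enough, since the first bound implies the second one when $d<2000$,
after a change of $c$. In both constructions $\X_1$ is a single state, and the diagonal of
$Q$ is chosen so that $Q$ is a Markov kernel.

\subsubsection{The term $v/\eps^2$}

Let $\X=\{1,\dots,d\}$, $I(i)=i$, and let $\pi$ be constant. Take $\lambda(i)=1$ for
$i\neq2$, and $\lambda(2)=1$ or $\lambda(2)=1+4\eps$. Set $Q(i,j)=4\lambda(j)/v$ for
$j\neq i$. Assumption A1 holds and $m_\star(i)=1/\lambda(i)$. Thus
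\[
\E_\star(f)\geq\frac4v\sum_{i<j}\big(f(i)-f(j)\big)^2
=\frac{4d}v\sum_i\big(f(i)-\pi_\star(f)\big)^2 ,
\]
so that $V\leq4d\tau\leq v$ in both instances. Since $Z_2=\lambda(2)$, no answer is
correct for both. The laws of the observations are therefore at total variation distance
at least $1/2$, and their relative entropy is at least $1/2$ by Pinsker's inequality.

From any state, the two proposal laws differ only in the probabilities of going to $2$ and
of staying in place, each by at most $16\eps/v$. Both probabilities are at least $4/v$.
The $\chi^2$ divergence of one step, and hence its relative entropy, is at most
$128\eps^2/v$. The chain rule for relative entropy gives $n\geq v/(256\eps^2)$.

\subsubsection{The term $d^2v$}

\emph{The instances.} Let $m=\lfloor d/2\rfloor$, $A=10n$ and $p\in(0,1/(2d)]$. The first
$d-m$ strata are single states, which form the \emph{chamber}. Let $(c_1,\dots,c_m)$ be an
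ordering of the remaining $m$ indices. The other states are the pairs $(s,c_j)$ with
$1\leq s\leq j\leq m$. The state $(s,c_j)$ has \emph{level} $s$ and belongs to the stratum
$c_j$. We write $w_s=(s,c_s)$, and we call \emph{decoys} the states $(s,c_j)$ with $s<j$.

The density $\pi$ is proportional to $1$ on the chamber and to $A^{2s}$ at level $s$. The
reference measure is $A$ on each decoy and $1$ on each other state. The symmetric quantity
$\lambda(x)Q(x,y)$, for $x\neq y$, is equal to
\begin{itemize}
\item $1/(2d)$ between two states of the chamber,
\item $p$ between a state of the chamber and a state of level $1$,
\item $1/(2d)$ between $w_{s-1}$ and a state of level $s$, for $s\geq2$,
\end{itemize}
and to $0$ otherwise. Each state has at most $d$ neighbors, so $Q$ is well defined.

\emph{Bound on $V$.} A decoy $y=(s,c_j)$ has conditional mass
$q_y:=\pi_{c_j}(\{y\})\leq A^{1-2(j-s)}$, and $m_\star(y)=q_y/A$. At every other state
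$m_\star\geq1/2$. Let $\bar f$ be the mean of $f$ over the chamber, and
$R=d^2+1/(dp)$. The chamber has at least $d/2$ states. The Cauchy-Schwarz inequality gives,
for $x$ in the chamber and $s\leq m$,
\[
(f(x)-\bar f)^2\leq4\E_\star(f),\qquad
(f(w_1)-\bar f)^2\leq\frac{4\E_\star(f)}{dp},\qquad
(f(w_s)-f(w_1))^2\leq2d^2\E_\star(f).
\]
For a decoy $y$ of level $s$, let $f^-(y)=f(w_{s-1})$ if $s\geq2$ and $f^-(y)=\bar f$ if
$s=1$. In the same way, $(f(y)-f^-(y))^2\leq2RA\,\E_\star(f)/q_y$. Summing over the decoys
of the stratum $c_j$,
\[
\sum_yq_y\,|f(y)-f^-(y)|\leq\sqrt{2R\,\E_\star(f)}\,\sum_{s<j}A^{1-(j-s)}
\leq2\sqrt{2R\,\E_\star(f)} .
\]
Altogether $|\pi_i(f)-\bar f|\leq C\sqrt{R\,\E_\star(f)}$ for every $i$. Hence
$V\leq C_1(d^3+1/p)$, for a universal constant $C_1$. We choose $p=2C_1/v$. When
$v\geq4C_1d^3$, this gives $p\leq1/(2d)$ and $V\leq v$.

\emph{The algorithm must reach $w_{m-3}$.} Draw the ordering uniformly at random. Since
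$A^{2j}\leq Z_{c_j}\leq2A^{2j}$, a correct answer determines the ordering. We may tell the
algorithm, each time the walker enters a state, whether this state is a decoy. As long as
the walker has not entered $w_{m-3}$, the likelihood of the observations is invariant under
permutations of $c_{m-2},c_{m-1},c_m$. The probability of giving a correct answer without
entering $w_{m-3}$ is thus at most $1/6$.

\emph{Reaching $w_{m-3}$ requires many decoys.} Extend the algorithm after step $n$ by
accepting all the proposals, so that it eventually visits every state. Let $D_s$ be the
number of distinct decoys of level $s$ entered before the first entrance in $w_s$. Between
the first entrances in $w_{s-1}$ and in $w_s$, the likelihood of the observations is the
same for all the orderings which have the observed values of $c_1,\dots,c_{s-1}$ and for
which the states of level $s$ entered so far are decoys. So $w_s$ is conditionally uniform
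among the states of level $s$ not yet entered. It follows that $D_2,\dots,D_{m-3}$ are
independent, with $D_s$ uniform on $\{0,\dots,m-s\}$. For $m\geq1000$, their sum $D$ has
mean at least $m^2/5$ and variance at most $m^3$. By Chebyshev's inequality,
$\PP(D<m^2/10)\leq100/m\leq1/10$.

\emph{Each decoy requires a new exit from the chamber.} From a decoy, another state is
proposed with probability at most $1/A$. With probability at least $9/10$ this never
happens during the first $n$ steps, and the walker then leaves decoys only by restarting.
After a restart, it must go from the chamber to $w_1$ before it can reach a level
$s\geq2$. Let $E$ be the number of steps, among the first $n$, at which $w_1$ is proposed
from the chamber. On the above event, entering $w_{m-3}$ within $n$ steps implies
$E\geq D$. Since $\PE[E]\leq np$, Markov's inequality gives
\[
\frac34\leq\frac16+\frac1{10}+\frac1{10}+\frac{10\,np}{m^2}.
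\]
Therefore $n\geq m^2/(30p)\geq cd^2v$.

\subsection{Proof of Proposition~\ref{prop:hist}}
\label{sec:proofhist}

Here $m_\star=1$ and $\E_\star(f)=\sum_i(f(i)-\pi_\star(f))^2$, which gives $\tau=1$ and
$V=4d$. Draw $(k_2,\dots,k_d)$ uniformly in $\{0,\dots,B\}^{d-1}$ and set $Z_i=8^{-k_i}$.
The successive proposals are independent and uniform, whatever the current state and the
instance. Condition on them, on the uniform variables used in the Metropolis tests, and on
the internal randomness of the algorithm. The output is then a function of at most $n$
acceptance decisions, so it takes at most $2^n$ values as the instance varies. Each value
is correct within a factor $2$ for at most one instance. The probability of success is
thus at most $2^n/(B+1)^{d-1}$, and the result follows.

\end{document}
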